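# The distribution of the eigenstructure of random Hermitian pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex Hermitian $n\times n$ pencils have about $n^2/4$ generic complete eigenstructures, which differ in the number of real eigenvalues and in their signs. We compute the probability of each of them for the pencil $A+\lambda B$, where $A$ and $B$ are independent matrices from the Gaussian unitary ensemble. For this pencil, we obtain a Pfaffian formula for the joint density of the eigenvalues and the sign characteristic. We prove that the number of non-real conjugate pairs is distributed as a sum of independent Bernoulli variables with explicit rational parameters, and we locate the most likely eigenstructures for large $n$ by a local limit theorem. These results follow from a formula for the joint density that holds whenever $B-\mathrm iA$ has a density invariant under left and right multiplication by unitary matrices.

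## 1. Introduction

The *complete eigenstructure* of a Hermitian pencil $A+\lambda B$ is the list of its invariants under $*$-congruence [16]. It includes a sign for each block associated with a real eigenvalue, and these signs form the *sign characteristic*. With the aim of finding the most likely eigenstructure, De Terán, Dmytryshyn, and Dopico [4] proved that complex Hermitian $n\times n$ pencils have $(\lfloor n/2\rfloor+1)\lfloor (n+3)/2\rfloor$ generic eigenstructures $\mathcal R_{c,d}$. Here $d$ is the number of pairs of non-real eigenvalues, and $c$ of the $n-2d$ real eigenvalues have positive sign. The corresponding sets of pencils all have codimension zero, so dimension does not tell which of them is likely to occur. This is a question about random pencils, which are sampled numerically in [4, §7].

The closest results that we know of are the following.

* *Real unstructured matrices and pencils.* For Gaussian entries, the mean number of real eigenvalues was found in [7]. The joint density and the distribution of this number were obtained in [17, 6] for matrices, and by Forrester and Mays [9] for pencils.
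* *Hermitian pencils with a fixed leading coefficient.* For Gaussian $A$ and $B=\operatorname{diag}(I_p,-I_q)$, Kieburg, Verbaarschot, and Zafeiropoulos [14] gave the joint density, with signs; see also [8, 23]. This does not cover a random $B$, because the congruence that reduces $B$ to $\operatorname{diag}(I_p,-I_q)$ destroys the distribution of $A$.
* *Hermitian pencils with two Gaussian coefficients.* The mean number of real eigenvalues is accessible through integral geometry, as shown by Lerario and Lundberg [18]. They ask for the probability that a random $k$-dimensional space of Hermitian matrices contains no nonzero singular matrix. For $k=2$, this is the probability that a pencil has no real eigenvalues.

We call $A+\lambda B$ the *Gaussian pencil* when $A$ and $B$ are independent $n\times n$ matrices from the Gaussian unitary ensemble. To our knowledge, neither its joint eigenvalue density nor the distribution of its number of real eigenvalues was known for general $n$. We prove the following for this pencil.

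* The joint density of the eigenvalues and their signs is an explicit Vandermonde product times a weight and a Pfaffian (Theorem 5.1).
* The number of real eigenvalues is distributed as $(n\bmod 2)+2\sum_{j=1}^{\lfloor n/2\rfloor}\xi_j$, where the $\xi_j\in\{0,1\}$ are independent and (Theorem 5.2)
$$\mathbb P(\xi_j=1)=2^{1-n}\sum_{k=0}^{j-1}\binom nk .$$
This answers the question in [18] for two-dimensional spaces of complex Hermitian matrices.
* The probabilities of all the $\mathcal R_{c,d}$ are generated by one explicit determinant of order $\lfloor n/2\rfloor$ (Theorem 5.3).
* As $n\to\infty$, the number of real eigenvalues and the sum of their signs are asymptotically independent and normal, in the sense of a local limit theorem. The most likely eigenstructures have $\sqrt{2n/\pi}+o(n^{1/4})$ real eigenvalues, and their probability is of order $n^{-1/4}(\log n)^{-1/2}$ (Theorem 6.2).

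We first obtain the joint density and the distribution of the number of real eigenvalues whenever $Z=B-\mathrm iA$ has a bi-unitarily invariant density (Theorems 4.1 and 4.3). Both are expressed through the diagonal of the triangular factor in the QR factorization of $Z$.

The main obstacle comes from the real eigenvalues. A non-real pair can be deflated by a unitary congruence to anti-triangular form [20], which plays the role of the Schur form in [6]. The eigenvector of a simple real eigenvalue is not neutral, so this deflation is unavailable, and one is left with an integral over a noncompact congruence orbit. We evaluate it in Proposition 3.3. For heat kernels, formulas of a similar shape for orbital integrals are due to Bismut [1], Bismut and Shen [2] and, in the twisted case relevant here, Liu [19]. Our proof does not use these results, and follows the pattern of the mean value theorems in [11, Ch. II]. The use of spherical harmonic analysis for the ordinary eigenvalues of bi-unitarily invariant matrices is due to Kieburg and Kösters [13].

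Section 2 fixes the notation, and Section 3 contains the technical results. The main theorems are in Sections 4 and 5, and their asymptotic consequences are in Section 6. Section 7 evaluates the formulas for small sizes, and Section 8 gives a summary.

## 2. Basic definitions and notation

We set $G=\mathrm{GL}_n(\mathbb C)$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $dU$ is the Haar probability measure on the unitary group $\mathrm U(n)$. Lebesgue measure on a complex space is that of the real and imaginary parts. Throughout,
$$n=2N+\varepsilon,\quad \varepsilon\in\{0,1\},\qquad \rho=(\rho_1,\dots,\rho_n),\quad \rho_j=n+1-2j .$$

By the Hermitian Kronecker canonical form [16, Th. 6.1], a Hermitian $n\times n$ pencil with $n$ distinct finite eigenvalues is $*$-congruent to
$$\mathcal R_{c,d}(\lambda)=\bigoplus_{l=1}^d\begin{bmatrix}0&\lambda-\overline{\mu_l}\\ \lambda-\mu_l&0\end{bmatrix}\oplus\bigoplus_{j=1}^{c}(\lambda-a_j)\oplus\bigoplus_{j=c+1}^{m}\big(-(\lambda-a_j)\big),$$
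where $m=n-2d$, $\operatorname{im}\mu_l>0$, $a_j\in\mathbb R$, and $c,d$ are unique. For a random pencil, $\mathsf c,\mathsf d,\mathsf m$ denote the corresponding random variables.

We identify $A+\lambda B$ with the matrix $Z=B-\mathrm iA$. Then $*$-congruence becomes $Z\mapsto Q^*ZQ$, and
$$2(A+\lambda B)=(\lambda+\mathrm i)Z+(\lambda-\mathrm i)Z^*.$$
Hence, for $Z\in G$, $\tan\omega$ is an eigenvalue of the pencil if and only if $e^{2\mathrm i\omega}$ is an eigenvalue of $Z^{-*}Z$. The spectrum of $Z^{-*}Z$ is invariant under $z\mapsto1/\bar z$. We call $Z\in G$ *simple* if this spectrum has $n$ distinct points. Almost every $Z$ is simple and has $B$ invertible. The *angles* of a simple $Z$ are defined as follows.

* The $d$ eigenvalues of $Z^{-*}Z$ inside the unit circle are written as $e^{2\mathrm i\zeta_l}$, with $\zeta_l=\varphi_l+\mathrm i\tau_l$, $0\le\varphi_l<\pi$, and $\tau_l>0$. Thus $\mu_l=\tan\zeta_l$.
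* Let $z$ be one of the $m$ eigenvalues on the unit circle, with eigenvector $v$. Then $v^*Z^*$ is a left eigenvector, so $v^*Zv\neq0$. We set $\theta=\arg(v^*Zv)\in\mathbb T$, so that $z=e^{2\mathrm i\theta}$.

The angles are invariant under $*$-congruence. The block $\pm(\lambda-a)$ corresponds to $Z=\pm(1+\mathrm ia)$. So the angle $\theta_j$ records both the real eigenvalue $a_j=\tan\theta_j$ and its sign, which is the sign of $\cos\theta_j$.

Let $G_d$ be the set of simple matrices with $d$ non-real pairs. It is open, by the symmetry of the spectrum. A *statistic* on $G_d$ is a bounded Borel function $\Phi(\zeta,\theta)$ of the angles that is symmetric in the $\zeta_l$ and in the $\theta_j$.

For a vector $\omega$ of any length, set
$$S(\omega)=\prod_{j<k}2\sin(\omega_k-\omega_j),\qquad T(\omega)=\prod_{j<k}\tan\frac{\omega_k-\omega_j}{2},$$
and let $S_d(\zeta,\theta)=\mathrm i^{-d}S(\bar\zeta_1,\zeta_1,\dots,\bar\zeta_d,\zeta_d,\theta_1,\dots,\theta_m)$. If $\omega_1,\dots,\omega_{n-2}$ are the entries of this list other than $\bar\zeta_1,\zeta_1$, then
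$$S_d(\zeta,\theta)=2\sinh(2\tau_1)\prod_{j=1}^{n-2}|2\sin(\omega_j-\zeta_1)|^2\;S_{d-1}(\zeta_2,\dots,\zeta_d,\theta).\tag{2.1}$$

A function $f$ on $\mathbb C^{n\times n}$ is *bi-invariant* if $f(U_1ZU_2)=f(Z)$ for all unitary $U_1,U_2$. A random Hermitian pencil is *isotropic* if $Z$ has a bi-invariant density.

For $Z\in G$, let $r_1,\dots,r_n>0$ be the diagonal entries of the triangular factor in its QR factorization, and let $x(Z)=(\log r_1,\dots,\log r_n)$. The *Abel measure* of a bi-invariant integrable function $f\ge0$ is the measure on $\mathbb R^n$ given by
$$\nu(E)=\int_{x(Z)\in E}e^{-\rho\cdot x(Z)}f(Z)\,dZ .$$
The Jacobian of the QR factorization is $V_n\prod_j r_j^{2(n-j)+1}$, with $V_n=\prod_{j=1}^n 2\pi^j/(j-1)!$. So the density of $\nu$ is the Abel transform
$$\mathcal Af(x)=V_n\,e^{(n+1)(x_1+\dots+x_n)}\int f\big(\operatorname{diag}(e^{x_1},\dots,e^{x_n})+R\big)\,dR,\tag{2.2}$$
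where $R$ runs over the strictly upper triangular matrices. Finally, we write $X_l=x_{2l-1}-x_{2l}$, for $l=1,\dots,N$.

## 3. Some technical results

The first lemma is classical.

**Lemma 3.1.** *The Abel measure is invariant under permutations of the coordinates. Moreover, if $\|x\|=\sum_{j<k}|x_j-x_k|$, then $\int e^{\|x\|}d\nu\le n!\int f\,dZ$.*

*Proof.* For each $g\in G$, the spherical function $\int e^{(s-\rho)\cdot x(gU)}dU$ is symmetric in $s\in\mathbb C^n$ [11, Ch. IV, Th. 4.3]. It is the Laplace transform of a compactly supported measure $\nu_g$, which is therefore symmetric. So is $\nu=\int\nu_Zf(Z)\,dZ$. For the bound, note that $\|x\|$ is the maximum of $\rho\cdot x'$ over the permutations $x'$ of $x$, and that $\int e^{\rho\cdot x}d\nu=\int f\,dZ$. $\square$

We let $H\in\mathfrak{gl}_n(\mathbb C)$ act on smooth functions on $G$ by $(H\psi)(g)=\partial_t\psi(ge^{tH})|_{t=0}$, where $t$ is complex and $\partial_t=\frac12(\partial_{\operatorname{re}t}-\mathrm i\,\partial_{\operatorname{im}t})$. This defines an action of the universal enveloping algebra, for which antiholomorphic functions behave as constants. Let $\mathfrak Z$ be the center of this algebra. Its elements commute with left and right translations.

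By Harish-Chandra's theorem [15, Ch. V], for each $D\in\mathfrak Z$ there is a symmetric polynomial $p_D$ such that $D$ acts as the scalar $p_D(2\kappa+\rho)$ on the irreducible polynomial representation $\pi_\kappa$ with highest weight $\kappa$.

**Lemma 3.2.** *Let $D\in\mathfrak Z$ and let $h$ be smooth.*

(a) *If $\theta=\theta(Z)$ is a continuous labeling of the angles on an open subset of $G_0$, then*
$$D\,\frac{h(\theta)}{S(\theta)}=\frac{(p_D(-\mathrm i\partial)h)(\theta)}{S(\theta)}.$$

(b) *With $x=x(Z)$, we have $D\big(e^{-\rho\cdot x}h(x)\big)=e^{-\rho\cdot x}(p_D(\partial)h)(x)$ on $G$.*

*Proof.* The functions $\theta(Z)$ and $x(Z)$ are smooth. At a given point, both sides of each identity depend linearly on finitely many Taylor coefficients of $h$.

(a) The $e^{2\mathrm i\theta_j}$ are distinct, so their elementary symmetric functions are local holomorphic coordinates. Hence any Taylor polynomial of $h/S$ is also that of a symmetric polynomial in the $e^{2\mathrm i\theta_j}$. By linearity, we may assume that $h/S$ is a character:
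$$h(\theta)/S(\theta)=\operatorname{trace}\big(\pi_\kappa(Z^{-*})\,\pi_\kappa(Z)\big).$$
Since $\pi_\kappa(Z^{-*})$ is antiholomorphic, $D$ multiplies this function by $p_D(2\kappa+\rho)$. By Weyl's character formula, $h$ is a combination of exponentials $e^{\mathrm ik\cdot\theta}$, with $k$ a permutation of $2\kappa+\rho$. So $p_D(-\mathrm i\partial)$ multiplies $h$ by the same number.

(b) The functions $e^{2(x_1+\dots+x_j)}$ are coordinates on $\mathbb R^n$. So we may assume that $e^{-\rho\cdot x}h(x)$ is a monomial in them, namely $e^{2\kappa\cdot x}$ for a partition $\kappa$. This equals $\|\pi_\kappa(Z)v\|^2$, where $v$ is a unit highest weight vector for a $\mathrm U(n)$-invariant inner product. Again both operators multiply by $p_D(2\kappa+\rho)$. $\square$

The next result is the key step. Let $\mathbb T^n_{\rm reg}=\{\theta\in\mathbb T^n:S(\theta)\ne0\}$. For $h\in C_c^\infty(\mathbb T^n_{\rm reg})$ and $Z\in G_0$, let $\Theta_h(Z)$ be the average of $h(\theta)/S(\theta)$ over the $n!$ orderings of the angles of $Z$. Set $\Theta_h=0$ on $G\setminus G_0$.

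**Proposition 3.3** (Mean value formula). *For every $g\in G$ and $h\in C_c^\infty(\mathbb T^n_{\rm reg})$,*
$$\int\Theta_h(gU)\,dU=\frac1{n!(2\pi)^n}\int e^{-\rho\cdot x(gU)}\int_{\mathbb T^n}h(\theta)\,T\big(\theta+\mathrm i\,x(gU)\big)\,d\theta\,dU .$$

*Proof.* If matrices with angles in the support of $h$ converge to $Z\in G$, then $Z^{-*}Z$ has distinct eigenvalues on the unit circle, so $Z\in G_0$. Thus $\Theta_h$ is smooth on all of $G$. Also, $T$ is holomorphic near $\theta+\mathrm ix$ for all $\theta\in\mathbb T^n_{\rm reg}$ and $x\in\mathbb R^n$.

Let $E_h(g)$ be the left-hand side minus the right-hand side. It is smooth. It is bi-invariant, because $\Theta_h(U_1gU)=\Theta_h(gUU_1)$ and $x(U_1gU)=x(gU)$. We prove that $E_h=0$ in four steps.

*Step 1: $E_h(I)=0$.* We have $x(U)=0$, and the angles of a simple unitary matrix are the arguments of its eigenvalues. By Weyl's integration formula, their density is
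$$\frac1{n!(2\pi)^n}\prod_{j<k}4\sin^2\frac{\theta_k-\theta_j}2=\frac{S(\theta)T(\theta)}{n!(2\pi)^n},$$
which gives the claim.

*Step 2: $DE_h=E_{p_D(-\mathrm i\partial)h}$ for all $D\in\mathfrak Z$.* The operator $D$ commutes with the average over $U$. For the left-hand side, apply Lemma 3.2(a). For the right-hand side, apply Lemma 3.2(b) and the integration by parts
$$\partial_{x_j}\int h(\theta)T(\theta+\mathrm ix)\,d\theta=\int(-\mathrm i\partial_jh)(\theta)\,T(\theta+\mathrm ix)\,d\theta .$$

*Step 3: $E_h$ is real analytic.* Let $\{H_k\}$ be an orthonormal basis of the Hermitian matrices. The Casimir element $D_2=\sum_kH_k^2$ has $p_{D_2}(s)=\frac14\sum_j(s_j^2-\rho_j^2)$. Consider
$$(L\psi)(g)=\sum_k\big(\partial^2_{\operatorname{re}t}+\partial^2_{\operatorname{im}t}\big)\psi(ge^{tH_k})\big|_{t=0}.$$
This is an elliptic operator on $G$ with analytic coefficients, and it is symmetric with respect to Haar measure $dg$. If $H$ is Hermitian, then $E_h(ge^{tH})$ depends only on $\operatorname{re}t$. Hence, by Step 2,
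$$LE_h=4D_2E_h=-E_{(\Delta+|\rho|^2)h},\tag{3.1}$$
where $\Delta$ is the Laplacian on $\mathbb T^n$ and $|\rho|^2=\sum_j\rho_j^2$.

Now define $\langle\mathcal E,\psi\rangle=\int E_{\psi(g,\cdot)}(g)\,dg$ for $\psi\in C_c^\infty(G\times\mathbb T^n_{\rm reg})$. This is a distribution of order zero. By (3.1),
$$(L+\Delta+|\rho|^2)\,\mathcal E=0$$
on products of test functions, and so on all test functions. The operator $L+\Delta+|\rho|^2$ is elliptic on $G\times\mathbb T^n_{\rm reg}$ and has analytic coefficients. Therefore $\mathcal E$ is a real analytic function [12, Th. 7.5.1]. Since $h$ has compact support, $E_h(g)=\int\mathcal E(g,\theta)h(\theta)\,d\theta$ is real analytic as well.

*Step 4: $E_h=0$.* Let $H$ be Hermitian and $k\geq0$. The element $D=\int(UHU^*)^k\,dU$, with the power taken in the enveloping algebra, is invariant under $\mathrm U(n)$, so it belongs to $\mathfrak Z$. By bi-invariance and Steps 1 and 2, for real $t$,
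$$\frac{d^k}{dt^k}E_h(e^{tH})\Big|_{t=0}=2^k(DE_h)(I)=2^kE_{p_D(-\mathrm i\partial)h}(I)=0 .$$
By Step 3, $E_h(e^{tH})=0$ for all real $t$. The polar decomposition concludes the proof. $\square$

The last technical result removes one pair of non-real eigenvalues. For $n\geq 2$, consider the matrices
$$Y=\begin{bmatrix}0&0&a\\0&Z'&y_1\\ b&y_2^*&y_3\end{bmatrix},\qquad Z'\in\mathbb C^{(n-2)\times(n-2)},\quad a,b\in\mathbb C,\quad |b|<|a|.\tag{3.2}$$

**Lemma 3.4** (Anti-triangular deflation). *Almost every $Y$ in (3.2) is simple. In that case, its angles are those of $Z'$ together with $\zeta_1$, where $e^{2\mathrm i\zeta_1}=b/\bar a$. If $\Psi$ is integrable, invariant under unitary congruence, and zero outside $G_d$, then*
$$d\int\Psi(Z)\,dZ=\frac{V_n}{4\pi^2V_{n-2}}\int\Psi(Y)\,(|a|^2-|b|^2)\,\big|\det(\bar aZ'-bZ'^*)\big|^2\,dY .$$

*Proof.* We have $\det(Y-zY^*)=-(a-z\bar b)(b-z\bar a)\det(Z'-zZ'^*)$. If $|z|=1$, a null vector $v'$ of $Z'-zZ'^*$ extends to a null vector $v=(v_1,v',0)$ of $Y-zY^*$, and $v^*Yv=v'^*Z'v'$. This proves the first two claims.

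Let $Z\in G_d$ and $Zv=zZ^*v$, with $|z|<1$ and $v\ne0$. Then $v^*Zv=z\,\overline{v^*Zv}$, so $v^*Zv=0$. Hence there is a unitary $U$ whose first and last columns are parallel to $v$ and $Z^*v$, and then $Z=UYU^*$ with $Y$ as in (3.2). Every such factorization arises in this way. So $Z$ has exactly $d$ factorizations, with $U$ taken modulo $\mathrm U(1)\times\mathrm U(n-2)\times\mathrm U(1)$.

The tangent directions to this flag manifold are the matrices
$$\Gamma=\begin{bmatrix}0&-\gamma_1^*&-\bar\gamma_3\\ \gamma_1&0&\gamma_2\\ \gamma_3&-\gamma_2^*&0\end{bmatrix}.$$
For the invariant measure given by $d\gamma_1\,d\gamma_2\,d\gamma_3$, its volume is the product of the volumes of $\mathbb{CP}^{n-1}$ and $\mathbb{CP}^{n-2}$, that is,
$$\frac{\pi^{n-1}}{(n-1)!}\,\frac{\pi^{n-2}}{(n-2)!}=\frac{V_n}{4\pi^2V_{n-2}}.$$
The Jacobian of $(U,Y)\mapsto UYU^*$ is that of the map sending $\Gamma$ to the blocks $(1,1)$, $(2,1)$, and $(1,2)$ of $\Gamma Y-Y\Gamma$. After taking the conjugate transpose of the last one, these blocks are
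$$-a\gamma_3-b\bar\gamma_3,\qquad b\gamma_2-Z'\gamma_1-\gamma_3y_1,\qquad \bar a\gamma_2-Z'^*\gamma_1-\gamma_3y_2 .$$
This real linear map is block triangular, and its determinant has modulus $(|a|^2-|b|^2)|\det(\bar aZ'-bZ'^*)|^2$. The result follows from the change of variables formula with multiplicities. $\square$

## 4. The case of general isotropic pencils

Theorem 4.1 is our first main result. It describes the distribution of the complete eigenstructure of every isotropic pencil.

**Theorem 4.1** (Joint distribution of the eigenvalues and the sign characteristic). *Let $f\geq0$ be bi-invariant and integrable, with Abel measure $\nu$. Let $0\le d\le N$ and $m=n-2d$. For every statistic $\Phi$ on $G_d$,*
$$\int_{G_d}\Phi f\,dZ=\frac{1}{d!\,m!\,\pi^d(2\pi)^m}\int_{X_1,\dots,X_d>0}\int_{[0,\pi)^d}\int_{\mathbb T^m}\Phi(\zeta,\theta)\,S_d(\zeta,\theta)\,T(\theta+\mathrm ix'')\,d\theta\,d\varphi\,d\nu(x),\tag{4.1}$$
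*where $\zeta_l=\varphi_l+\mathrm iX_l/2$ and $x''=(x_{2d+1},\dots,x_n)$. The integral converges absolutely.*

*Proof.* We start with the convergence. For real $\vartheta$ and $X$, with $\sin\vartheta\neq0$,
$$\Big|\sin\vartheta\,\tan\frac{\vartheta+\mathrm iX}2\Big|^2=\sin^2\vartheta\,\frac{\cosh X-\cos\vartheta}{\cosh X+\cos\vartheta}\le(1+|\cos\vartheta|)^2\le4 .$$
So each factor of $T$ is compensated by the corresponding factor of $S_d$. The imaginary part of $(\bar\zeta_1,\zeta_1,\dots,\bar\zeta_d,\zeta_d,\theta)$ is $(\tilde x-x)/2$, where $\tilde x$ is a permutation of $x$, and $\|(\tilde x-x)/2\|\le\|x\|$. Since $|\sin\omega|\le e^{|\operatorname{im}\omega|}$, we get
$$|S_d(\zeta,\theta)\,T(\theta+\mathrm ix'')|\le C_ne^{\|x\|},\tag{4.2}$$
which is integrable by Lemma 3.1. The same bound holds if some factors of $T$ are omitted.

We prove (4.1) by induction on $d$, for all sizes at once (size $0$ is trivial). Let $d=0$. If $\Phi\in C_c^\infty(\mathbb T_{\rm reg}^n)$, apply Proposition 3.3 with $h=\Phi S$ and $g=Z$, and integrate against $f(Z)\,dZ$. This gives (4.1), since $f(Z)\,dZ$ is invariant under $Z\mapsto ZU$. Both sides are integrals of $\Phi$ against finite symmetric measures on $\mathbb T^n_{\rm reg}$, so the identity extends to all statistics.

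Now let $d\ge1$. By (4.2) and dominated convergence, we may assume that $\Phi$ vanishes when some $\tau_l$ is large. Apply Lemma 3.4 to $\Psi=\Phi f$. Set $x_1=\log|a|$ and $x_2=\log|b|$, so that $2\tau_1=x_1-x_2$ and $2\varphi_1\equiv\arg a+\arg b$. The eigenvalues $e^{2\mathrm i\omega_j}$ of $Z'^{-*}Z'$ have a product of modulus $1$. Therefore
$$(|a|^2-|b|^2)\,|\det(\bar aZ'-bZ'^*)|^2=|ab|^{n-1}|\det Z'|^2\cdot2\sinh(2\tau_1)\prod_{j=1}^{n-2}|2\sin(\omega_j-\zeta_1)|^2 .$$

The angles of $Y$ do not depend on $y_1,y_2,y_3$, so we integrate these variables first and set
$$f_{a,b}(Z')=|\det Z'|^2\int f(Y)\,dy_1\,dy_2\,dy_3 .$$
This function is bi-invariant, and depends on $a,b$ only through $|a|,|b|$. Interchanging the first and last rows makes $Y$ block upper triangular. So (2.2) gives
$$\mathcal Af_{a,b}(x')=\frac{V_{n-2}}{V_n}\,|ab|^{-(n+1)}\,\mathcal Af(x_2,x',x_1).$$
The vector $\rho$ for size $n-2$ is $(\rho_2,\dots,\rho_{n-1})$. Since $e^{\rho\cdot x}\mathcal Af(x)$ is integrable, it follows that $f_{a,b}$ is integrable for almost all $a,b$. By Lemma 3.1, we may replace $\mathcal Af(x_2,x',x_1)$ with $\mathcal Af(x_1,x_2,x')$.

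Apply the induction hypothesis to $f_{a,b}$ and the statistic $\Phi\prod_j|2\sin(\omega_j-\zeta_1)|^2$, with $\zeta_1$ fixed. The image of the measure $da\,db$ is $4\pi|ab|^2\,dx_1\,dx_2\,d\varphi_1$. The powers of $|ab|$ cancel, the sine factors combine by (2.1), and the constant is multiplied by
$$\frac1d\cdot\frac{V_n}{4\pi^2V_{n-2}}\cdot\frac{V_{n-2}}{V_n}\cdot4\pi=\frac1{d\,\pi}.$$
This proves (4.1). $\square$

To integrate (4.1) we use Schur's Pfaffian identity [22]. For even $m$, it states that the product of the numbers $(z_k-z_j)/(z_k+z_j)$, $1\le j<k\le m$, equals their Pfaffian. Put $z_j=e^{\mathrm i\omega_j}$, and treat odd $m$ by letting $\operatorname{im}\omega_{m+1}\to+\infty$. With $q=\lfloor m/2\rfloor$, both cases read
$$T(\omega_1,\dots,\omega_m)=\frac1{2^qq!}\sum_{\varpi\in\mathfrak S_m}\operatorname{sgn}(\varpi)\prod_{l=1}^q\Big((-1)^m\tan\frac{\omega_{\varpi(2l)}-\omega_{\varpi(2l-1)}}2\Big).\tag{4.3}$$

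We then follow de Bruijn's method [3], written with exterior products. Take a basis $\mathbf e_1,\mathbf f_1,\dots,\mathbf e_N,\mathbf f_N$ of $\mathbb C^n$, completed with $\mathbf e_0$ if $n$ is odd. Let $[\,\cdot\,]$ denote the coefficient of the exterior product of this basis, and set
$$\mathbf v(\omega)=\sum_{j=1}^N\big(\cos(\rho_j\omega)\,\mathbf e_j+\sin(\rho_j\omega)\,\mathbf f_j\big)+\varepsilon\,\mathbf e_0 .$$
We write $\langle\cdot\rangle$ for the mean over $\theta\in\mathbb T$.

**Lemma 4.2.** *Let $t\in\mathbb C$, let $u$ be a bounded Borel function on $\mathbb T$, and set, for $X\ne0$,*
$$\mathbf w(X)=t\sum_{j=1}^N\sinh(\rho_j|X|)\,\mathbf e_j\wedge\mathbf f_j+4\sum_{l\ge1}(-1)^{n+l-1}e^{-l|X|}\,\langle u\mathbf v\cos l\theta\rangle\wedge\langle u\mathbf v\sin l\theta\rangle .$$
*There is a constant $\kappa_n$, depending only on $n$, such that every isotropic pencil satisfies*
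$$\mathbb E\Big(t^{\mathsf d}\prod_{j=1}^{\mathsf m}u(\theta_j)\Big)=\frac{\kappa_n}{N!}\int\big[\mathbf w(X_1)\wedge\dots\wedge\mathbf w(X_N)\wedge\langle u\mathbf v\rangle\big]\,d\nu(x),\tag{4.4}$$
*where the factor $\langle u\mathbf v\rangle$ is omitted if $n$ is even.*

*Proof.* Insert (4.3) in (4.1), noting that $(-1)^m=(-1)^n$. Each of the $m!$ terms is integrable, by the comment after (4.2). They all have the same integral, because $\nu$ is symmetric and $S_d$ is antisymmetric in $\theta$. So we keep only the identity permutation and multiply by $m!$.

The measure $\nu$ is invariant under each sign change $X_l\mapsto-X_l$. For $l\le d$, we can therefore replace the restriction $X_l>0$ with a factor $\frac12$, taking $\tau_l=|X_l|/2$. For $l>d$, we can replace the corresponding factor in (4.3) with its even part in $X_l$, which is given by
$$F_X(\vartheta)=\frac{(-1)^n\sin\vartheta}{\cosh X+\cos\vartheta}=2\sum_{l\ge1}(-1)^{n+l-1}e^{-l|X|}\sin l\vartheta .\tag{4.5}$$

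By Vandermonde's formula, $S(\omega)=2^N\kappa_n[\mathbf v(\omega_1)\wedge\dots\wedge\mathbf v(\omega_n)]$ for a constant $\kappa_n$. So the contribution of $G_d$ to the expectation is
$$\frac{\kappa_n}{d!\,(N-d)!}\int\big[\mathbf b(X_1)\wedge\dots\wedge\mathbf b(X_d)\wedge\mathbf a(X_{d+1})\wedge\dots\wedge\mathbf a(X_N)\wedge\langle u\mathbf v\rangle\big]\,d\nu,$$
where
$$\mathbf a(X)=\frac1{4\pi^2}\iint u(\theta)u(\theta')F_X(\theta'-\theta)\,\mathbf v(\theta)\wedge\mathbf v(\theta')\,d\theta\,d\theta',$$
$$\mathbf b(X)=\frac t{\pi\mathrm i}\int_0^\pi\mathbf v\big(\varphi-\tfrac{\mathrm i}2|X|\big)\wedge\mathbf v\big(\varphi+\tfrac{\mathrm i}2|X|\big)\,d\varphi .$$
All frequencies in $\mathbf v$ have the same parity, so only the terms $\mathbf e_j\wedge\mathbf f_j$ survive in $\mathbf b(X)$. They give the first sum in $\mathbf w(X)$. By (4.5), $\mathbf a(X)$ is the second sum. Adding over $d$, and using the symmetry of $\nu$ in $X_1,\dots,X_N$, we obtain (4.4). $\square$

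**Theorem 4.3** (Number of non-real pairs of an isotropic pencil). *In (4.4), $\kappa_n=1$. For every isotropic pencil,*
$$\mathbb E\,t^{\mathsf d}=\mathbb E\prod_{j=1}^N\Big(t+2(1-t)\,\mathbf 1\{r_j<r_{n+1-j}\}\Big).$$
*In particular, all eigenvalues are real with probability $2^N\,\mathbb P(r_j<r_{n+1-j}\text{ for }j=1,\dots,N)$.*

*Proof.* Take $u=1$ in Lemma 4.2. Then $\langle u\mathbf v\rangle=\mathbf e_0$ if $n$ is odd, and
$$\mathbf w(X)=\sum_jg_j(X)\,\mathbf e_j\wedge\mathbf f_j,\qquad g_j(X)=e^{-\rho_j|X|}+t\sinh(\rho_j|X|).$$
The integrand in (4.4) is the permanent of $(g_j(X_l))$. By the symmetry of $\nu$,
$$\mathbb E\,t^{\mathsf d}=\kappa_n\int\prod_{j=1}^Ng_j(x_j-x_{n+1-j})\,d\nu .$$
Now, $g_j$ is the even part of $e^{\rho_jX}(t+2(1-t)\mathbf 1\{X<0\})$, and by symmetry we may replace it with this function. The exponentials multiply to $e^{\rho\cdot x}$, and $e^{\rho\cdot x}d\nu$ is the distribution of $x(Z)$. This gives the formula up to the factor $\kappa_n$, and $t=1$ shows that $\kappa_n=1$. $\square$

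**Corollary 4.4.** *If the pencil is isotropic and $r_1,\dots,r_n$ are independent, then $\mathsf m$ is distributed as $\varepsilon+2\sum_{j=1}^N\xi_j$, where the $\xi_j$ are independent Bernoulli variables with parameters $p_j=2\,\mathbb P(r_j<r_{n+1-j})$.*

*Proof.* On the set $x_j<x_{n+1-j}$, interchanging these two coordinates increases $e^{\rho\cdot x}$, so $p_j\le1$ by Lemma 3.1. By Theorem 4.3, $\mathbb E\,t^{\mathsf d}=\prod_j(p_j+(1-p_j)t)$. $\square$

## 5. The case of Gaussian pencils

Let $A$ and $B$ be independent Hermitian matrices with densities proportional to $e^{-\operatorname{trace}A^2}$ and $e^{-\operatorname{trace}B^2}$. Then $Z$ has independent standard complex Gaussian entries, so the pencil is isotropic. By the Jacobian of the QR factorization, the $r_j^2$ are independent Gamma variables with shapes $n+1-j$.

Thus the distribution of $x_j$ is proportional to $e^{\rho_jx}d\nu_0(x)$, where $\nu_0$ is the probability measure with density proportional to $\exp((n+1)x-e^{2x})$. The difference of two independent variables with distribution $\nu_0$ has density
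$$w(X)=\frac{\Gamma(\frac n2+1)}{\sqrt\pi\,\Gamma(\frac{n+1}2)}\,(\cosh X)^{-(n+1)} .$$
For $j=1,\dots,N$ and $l\geq1$, we set
$$h_j=\int_{\mathbb R}\cosh(\rho_jX)\,w(X)\,dX=\frac{(n-j)!\,(j-1)!}{\Gamma(\frac{n+1}2)^2},\qquad L_l=\int_{\mathbb R}e^{-l|X|}w(X)\,dX .$$
Since $h_j$ is the product of the normalizing constants of $x_j$ and $x_{n+1-j}$, the Abel measure is
$$\nu=(h_1\cdots h_N)^{-1}\,\nu_0^{\otimes n}.\tag{5.1}$$

**Theorem 5.1** (Joint density of the Gaussian pencil). *Set*
$$F(\vartheta)=(-1)^n\int_{\mathbb R}\frac{\sin\vartheta}{\cosh X+\cos\vartheta}\,w(X)\,dX .$$
*On the event $\mathsf d=d$, the angles of the Gaussian pencil, labeled in random order, have the density*
$$\frac{(2/\pi)^d}{d!\,m!\,(2\pi)^m\,h_1\cdots h_N}\;S_d(\zeta,\theta)\,\prod_{l=1}^dw(2\tau_l)\;\operatorname{Pf}\big(F(\theta_k-\theta_j)\big)_{j,k=1}^m$$
*with respect to $d\varphi\,d\tau\,d\theta$, with total mass $\mathbb P(\mathsf d=d)$. For odd $m$, the matrix is extended to a skew-symmetric matrix of order $m+1$ by a last column of ones.*

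*Proof.* Substitute (5.1) in (4.1). Different factors in a term of (4.3) involve different variables, so $\int T(\theta+\mathrm ix'')\,d\nu_0^{\otimes m}(x'')$ is the stated Pfaffian. Each $X_l=2\tau_l$, with $l\le d$, contributes $2w(2\tau_l)\,d\tau_l$. $\square$

**Theorem 5.2** (Number of real eigenvalues of the Gaussian pencil). *The number $\mathsf m$ is distributed as $\varepsilon+2\sum_{j=1}^N\xi_j$, where the $\xi_j$ are independent Bernoulli variables with parameters*
$$p_j=2^{1-n}\sum_{k=0}^{j-1}\binom nk=\frac{L_{\rho_j}}{h_j}.$$

*Proof.* We apply Corollary 4.4. View $r_j^2$ and $r_{n+1-j}^2$ as the $(n+1-j)$th and the $j$th arrival times of two independent Poisson processes with rate $1$. Then $r_j<r_{n+1-j}$ if and only if fewer than $j$ of the first $n$ arrivals belong to the second process. This gives the first expression. The second one holds because $x_j-x_{n+1-j}$ has density $e^{\rho_jX}w(X)/h_j$. $\square$

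We now include the sign characteristic. Let $P_{c,d}$ be the probability that the Gaussian pencil has the eigenstructure $\mathcal R_{c,d}$. Set $\Lambda=\operatorname{diag}(p_1,\dots,p_N)$, and let $K$ be the positive semidefinite $N\times N$ matrix with entries
$$K_{jk}=\frac{16}{\pi^2}\sqrt{\frac{\rho_j\rho_k}{h_jh_k}}\;\sum_{\substack{l\ge1\\ l\equiv n\ (\mathrm{mod}\ 2)}}\frac{l\,L_l}{(l^2-\rho_j^2)(l^2-\rho_k^2)} .\tag{5.2}$$
The denominators are nonzero, because $l$ and $\rho_j$ have opposite parities.

**Theorem 5.3** (Probabilities of the generic eigenstructures). *With $\alpha=(u_++u_-)/2$ and $\beta=(u_+-u_-)/2$, the Gaussian pencil satisfies*
$$\sum_{d=0}^N\sum_{c=0}^{n-2d}P_{c,d}\,u_+^{\,c}\,u_-^{\,n-2d-c}=\alpha^\varepsilon\det\big(I-\Lambda+\alpha^2\Lambda-\beta^2K\big).$$

*Proof.* The left-hand side is (4.4) with $t=1$ and $u(\theta)=\alpha+\beta\operatorname{sgn}\cos\theta$. The function $\operatorname{sgn}\cos\theta$ is even and has only odd frequencies. So $\langle u\mathbf v\rangle=\alpha\mathbf e_0$ if $n$ is odd, and we may discard the terms of $\mathbf w$ that contain $\mathbf e_0$.

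If $l\not\equiv n\pmod 2$, then $\langle u\mathbf v\cos l\theta\rangle\wedge\langle u\mathbf v\sin l\theta\rangle$ equals $\frac{\alpha^2}4\mathbf e_j\wedge\mathbf f_j$ when $l=\rho_j$, and it vanishes for the other values of $l$.

If $l\equiv n\pmod 2$, the terms with $\alpha$ vanish. The integrands with $\beta$ have period $\pi$, and integration over $(-\pi/2,\pi/2)$ gives, up to a multiple of $\mathbf e_0$,
$$\langle u\mathbf v\cos l\theta\rangle=\frac{2\beta}\pi\sum_j\frac{\sigma_{lj}\,a_{lj}}{l^2-\rho_j^2}\,\mathbf e_j,\qquad\langle u\mathbf v\sin l\theta\rangle=\frac{2\beta}\pi\sum_j\frac{\sigma_{lj}\,b_{lj}}{l^2-\rho_j^2}\,\mathbf f_j .$$
Here $(a_{lj},b_{lj})$ is $(\rho_j,l)$ for even $n$ and $(l,\rho_j)$ for odd $n$, and $\sigma_{lj}=\sin\frac{(l-\rho_j)\pi}2$. Note that $\sigma_{lj}\sigma_{lk}=(-1)^{j+k}$.

It follows that $\int\mathbf w(X)w(X)\,dX=\sum_{j,k}M_{jk}\,\mathbf e_j\wedge\mathbf f_k$, with
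$$M_{jk}=\delta_{jk}\big(h_j-L_{\rho_j}+\alpha^2L_{\rho_j}\big)-\frac{16\beta^2}{\pi^2}(-1)^{j+k}\rho_*\sum_{l\equiv n}\frac{l\,L_l}{(l^2-\rho_j^2)(l^2-\rho_k^2)},$$
where $\rho_*=\rho_j$ for even $n$ and $\rho_*=\rho_k$ for odd $n$. By (5.1), the integral in (4.4) factors over $X_1,\dots,X_N$, and the right-hand side of (4.4) equals $\alpha^\varepsilon\det M/(h_1\cdots h_N)$. Finally, $\operatorname{diag}(h_j)^{-1}M$ is diagonally similar to $I-\Lambda+\alpha^2\Lambda-\beta^2K$. $\square$

**Remark 5.4** ($*$-palindromic pencils and $*$-congruence). Let $Z$ have independent standard complex Gaussian entries. Then $\mathsf m$ is also the number of eigenvalues of $Z+\lambda Z^*$ on the unit circle, and the number of $1\times1$ blocks in the canonical form of $Z$ under $*$-congruence, whose generic shape is studied in [5]. So Theorem 5.2 gives the distribution of both numbers.

## 6. Asymptotic computations

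In this section the pencil is Gaussian, $\mu=\mathbb E\,\mathsf m$, and $\sigma^2=\operatorname{Var}\mathsf m$. Let $W$ and $W'$ be independent sums of $n$ independent uniform signs.

**Corollary 6.1.** *The following hold, with asymptotics as $n\to\infty$.*

(i) $\mu=\mathbb E|W|=\sqrt{2n/\pi}+O(n^{-1/2})$ *and* $\sigma^2=\mathbb E\big||W|-|W'|\big|\sim(2\sqrt2-2)\sqrt{2n/\pi}$.

(ii) *All eigenvalues are real with probability* $\prod_jp_j=(e/4)^{n^2/4+O(n\log n)}$.

(iii) *For even $n$, there are no real eigenvalues with probability*
$$\prod_{j}(1-p_j)=\exp\Big((1+o(1))\sqrt{n/2}\int_0^\infty\log\operatorname{erf}(y)\,dy\Big).$$

*Proof.* (i) We have $p_j=\mathbb P(|W|>\rho_j)$ and $|W|=\varepsilon+2\sum_{j\le N}\mathbf 1\{|W|>\rho_j\}$. Hence $\mathbb E|W|=\mu$ and $\mathbb E\big||W|-|W'|\big|=4\sum_jp_j(1-p_j)=\sigma^2$. The estimate for $\mu$ follows from $\mathbb E|W|=n2^{1-n}\binom{n-1}N$ and Stirling's formula. The one for $\sigma^2$ follows from the central limit theorem and $\mathbb EW^2=n$, because $\mathbb E\big||g|-|g'|\big|=(2\sqrt2-2)\sqrt{2/\pi}$ for independent standard normal $g,g'$.

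(ii) Let $H(y)=-y\log y-(1-y)\log(1-y)$. By Stirling's formula, $\log p_j=n(H(j/n)-\log2)+O(\log n)$ uniformly in $j$. Now sum over $j$ and use $\int_0^{1/2}H=1/4$.

(iii) The logarithm of the product is the sum of $\log\mathbb P(|W|<k)$ over the odd $k\ge1$. If $k/\sqrt{2n}\to y>0$, then $\mathbb P(|W|<k)\to\operatorname{erf}(y)$. This probability is at least $c_0\min\{1,k/\sqrt n\}$, for an absolute $c_0>0$, and at least $1-2e^{-k^2/(2n)}$. So dominated convergence applies to the Riemann sum, whose mesh is $\sqrt{2/n}$. $\square$

The limit $\sigma^2/\mu\to2\sqrt2-2=0.828\ldots$ agrees with the spectral compressibility $0.83$ measured in [23, Table I] for the different model with a fixed leading coefficient.

Let $\mathsf s=2\mathsf c-\mathsf m$ be the sum of the signs. By Sylvester's law of inertia, it is the number of positive eigenvalues of $B$ minus the number of negative ones. The variance of the number of positive eigenvalues of $B$ is asymptotic to $(\log n)/(2\pi^2)$ [10, Lemma 2.3]. So $\varsigma^2:=\operatorname{Var}\mathsf s\sim(2/\pi^2)\log n$.

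**Theorem 6.2** (Most likely eigenstructures of the Gaussian pencil). *Write $m=n-2d$ and $s=2c-m$. As $n\to\infty$, uniformly in $c$ and $d$,*
$$\sigma\varsigma\,P_{c,d}=\frac2\pi\exp\Big(-\frac{(m-\mu)^2}{2\sigma^2}-\frac{s^2}{2\varsigma^2}\Big)+o(1).$$
*In particular, $\max P_{c,d}\sim2/(\pi\sigma\varsigma)$, and every maximizer has $m=\sqrt{2n/\pi}+o(n^{1/4})$ and $s=o(\sqrt{\log n})$.*

*Proof.* Set $Q=I-\Lambda$, which is positive definite, $R=\Lambda-K$, and $y=\sin^2\eta$. Theorem 5.3 with $u_\pm=z^{1/2}e^{\pm\mathrm i\eta}$ gives
$$\mathbb E\big(z^{N-\mathsf d}e^{\mathrm i\eta\mathsf s}\big)=(\cos\eta)^\varepsilon\det\big(z(I-yR)+(1-z)Q\big).\tag{6.1}$$
In particular, $\chi(\eta):=\mathbb E\,e^{\mathrm i\eta\mathsf s}=(\cos\eta)^\varepsilon\det(I-yR)$.

For imaginary $\eta$, $\chi(\eta)$ is positive and $y$ takes all negative values. So the symmetric matrix $R$ has no negative eigenvalues, and $0\le R\le\Lambda$. Expanding $\chi$ at $0$ gives $\varsigma^2=\varepsilon+2\operatorname{trace}R$. Hence
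$$0\le\chi(\eta)\le e^{-\varsigma^2\sin^2\eta/2}\quad\text{for }|\eta|\le\pi/2,\qquad \chi(\eta/\varsigma)\to e^{-\eta^2/2}\quad\text{for fixed real }\eta.\tag{6.2}$$

For $0\le y\le1$, we have $Q\le I-yR\le I$. So the matrix $Q^{1/2}(I-yR)^{-1}Q^{1/2}$ lies between $Q$ and $I$. By Weyl's monotonicity theorem, its eigenvalues can be written as $1-p_j(y)$, with $0\le p_j(y)\le p_j$. Moreover, since $(I-yR)^{-1}-I\ge0$ and $Q\le I-yR$,
$$\sum_j\big(p_j-p_j(y)\big)=\operatorname{trace}\Big(Q\big((I-yR)^{-1}-I\big)\Big)\le y\operatorname{trace}R=O(\log n).\tag{6.3}$$

The right-hand side of (6.1) equals $\chi(\eta)\prod_j(1-p_j(y)+p_j(y)z)$. Let $b_y(k)$ be the probability that a sum of independent Bernoulli variables with parameters $p_j(y)$ equals $k$. Since $\mathsf s-s$ is even, Fourier inversion gives
$$P_{c,d}=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-\mathrm i\eta s}\chi(\eta)\,b_y(N-d)\,d\eta .\tag{6.4}$$

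For a sum of independent Bernoulli variables with variance $v$, the point probabilities differ from the normal density with the same mean and variance by at most $C/v$, where $C$ is an absolute constant (Platonov's bound; see [21]). By (6.3), the mean and the variance of $b_y$ are $(\mu-\varepsilon)/2+O(\log n)$ and $\sigma^2/4+O(\log n)$. Since $\log n=o(\sigma)$,
$$\sigma\,b_y(N-d)=\sqrt{2/\pi}\;e^{-(m-\mu)^2/(2\sigma^2)}+o(1),$$
uniformly in $y$ and $d$.

By (6.2) and dominated convergence, $\varsigma\int_{-\pi/2}^{\pi/2}\chi(\eta)\,d\eta$ is bounded, and
$$\frac\varsigma\pi\int_{-\pi/2}^{\pi/2}e^{-\mathrm i\eta s}\chi(\eta)\,d\eta=\sqrt{2/\pi}\;e^{-s^2/(2\varsigma^2)}+o(1),$$
uniformly in $s$. Substituting in (6.4) proves the formula. The last claims follow because, for large $n$, some admissible $(c,d)$ has $|m-\mu|\le1$ and $|s|\le1$. $\square$

## 7. Numerical illustration of the theoretical results

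**Example 1.** Summing (5.2) numerically gives $K\approx0.13662$ for $n=2$, $K\approx0.20493$ for $n=3$, and
$$K\approx\begin{bmatrix}0.1065&-0.0796\\-0.0796&0.1820\end{bmatrix}$$
for $n=4$. Theorems 5.2 and 5.3 then give the following table.

| $n$ | $d$ | $\mathbb P(\mathsf d=d)$ | $P_{c,d}$, for $c=0,\dots,n-2d$ |
|---|---|---|---|
| 2 | 0 | $1/2$ | 0.0908, 0.3183, 0.0908 |
| 2 | 1 | $1/2$ | 0.5000 |
| 3 | 0 | $1/4$ | 0.0056, 0.1194, 0.1194, 0.0056 |
| 3 | 1 | $3/4$ | 0.3750, 0.3750 |
| 4 | 0 | $5/64$ | 0.0001, 0.0163, 0.0454, 0.0163, 0.0001 |
| 4 | 1 | $38/64$ | 0.0986, 0.3965, 0.0986 |
| 4 | 2 | $21/64$ | 0.3281 |

Some entries can be checked independently. The number $P_{n,0}$ is the probability that $B$ is positive definite. For $n=2,3,4$, the eigenvalue density of $B$ gives
$$\frac{\pi-2}{4\pi},\qquad\frac{\pi-3}{8\pi},\qquad\frac{6\pi^2-29\pi+32}{96\pi^2},$$
in agreement with the table.

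## 8. Conclusions

We have determined the joint distribution of the eigenvalues and the sign characteristic of every isotropic complex Hermitian pencil. For the Gaussian pencil, this gives the probability of each generic eigenstructure of general Hermitian pencils found in [4]. Although all of them have codimension zero, they are far from equally likely. The most likely ones have about $\sqrt{2n/\pi}$ real eigenvalues with nearly balanced signs, while those with only real eigenvalues have total probability $(e/4)^{n^2/4+O(n\log n)}$. Our results do not cover real symmetric pencils, singular pencils, or the shifted pencils sampled in [4, §7].
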